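\documentclass[12pt]{amsproc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\fa}{\mathbf{a}}
\newcommand{\fb}{\mathbf{b}}
\newcommand{\fc}{\mathbf{c}}
\newcommand{\fe}{\mathbf{e}}
\newcommand{\fu}{\mathbf{u}}
\newcommand{\fw}{\mathbf{w}}
\newcommand{\fx}{\mathbf{x}}
\newcommand{\fy}{\mathbf{y}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
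\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}

\title[Optimal MCPCA for singular and overcomplete models]{Optimal multi-context principal component analysis for singular and overcomplete models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Multi-context principal component analysis (MCPCA) looks for factors that each contribute variance to some of the contexts in a dataset. A factor may be absent from one context and dominant in another. Yet the available error bounds require nearly orthogonal factors, or loadings bounded above and away from zero, and they allow no more factors than variables. We give a deterministic polynomial-time algorithm without these restrictions. It needs only that the factors active in any two contexts are linearly independent, and that no two factors have proportional loadings. At finite sample size, its error is sub-Gaussian with the Cram\'er--Rao covariance, up to a multiple that can be taken arbitrarily close to one. The number of samples it needs per context is governed by the number of active factors and a scale-free separation, and involves no condition number. A factor is recovered with zero error unless another factor is active in all of its contexts. In the setting of the error theorem of Wang et al., with $p$ variables, $k$ contexts and $N$ samples per context, the cosine error falls from $\Ocal(\kappa\sqrt{pk/N})$ to $\Ocal(\kappa p/N)$, where $\kappa$ is their condition number.
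\end{abstract}

\maketitle

\section{Introduction}

Principal component analysis describes one covariance matrix by a few directions. When the same variables are recorded in several contexts, such as tissues or time periods, there is one covariance matrix per context, and a direction may matter in only some of them. Wang, Bhate, Pereira, Kileel, Figlerowicz and Seigal~\cite{mcpca} introduced multi-context principal component analysis (MCPCA) for such data. Their model writes the covariance of context $i$ as $\Sigma_i=AB_iA\T$, with $B_i$ diagonal and non-negative. The columns of $A$ are called multi-context principal components (MCPCs), and the entries of the $B_i$ are their loadings.

How accurately can the MCPCs be estimated? The main theorem of~\cite{mcpca} takes $N$ Gaussian samples of $p$ variables in each of $k$ contexts. It assumes that there are $r\le p$ MCPCs, and that the MCPCs, as well as their loading vectors, have pairwise inner products $\Ocal(p^{-1/2})$. For $N\gg pk/\sigma_r(M)^2$, it concludes that
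\begin{equation}\label{eq:old}
1-\cos(\hat\fa_j,\fa_j)=\Ocal\Big(\kappa(M)\sqrt{pk/N}\Big)
\end{equation}
with probability at least $1-2ke^{-p}$. Here $M=[\Sigma_1\ \cdots\ \Sigma_k]$ and $\kappa(M)=\sigma_1(M)/\sigma_r(M)$.

Two other lines of work bear on the question. The first is the separation of Gaussian sources whose variances change. Its Cram\'er--Rao bound and its asymptotic theory in fixed dimension are classical~\cite{pham}. Recently, Bi et al.~\cite{bi} proved finite-sample bounds of order $1/N$ for invertible $A$ and loadings in an interval $[1/L,L]$, which are optimal up to constants depending on $L$. When the loadings are unknown, their estimator searches a grid of size exponential in $k$. The second line is dictionary learning, where factors that are often absent are identified by intersecting subspaces~\cite{hillar,novikov}. MCPCA contains both kinds of information, since a loading can be zero, tiny or large.

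We give one algorithm that makes optimal use of both. It applies to every non-negative loading matrix whose columns are pairwise linearly independent. It assumes no incoherence, and it allows arbitrarily many MCPCs, provided that those active in any two contexts are linearly independent. We bound its error in every direction by the Cram\'er--Rao variance, with an explicit sample size and absolute constants (Theorem~\ref{thm:main}). We also prove a matching lower bound (Theorem~\ref{thm:lower}). Specializing to the hypotheses of~\cite{mcpca} improves both the error and the sample size in~\eqref{eq:old} (Corollary~\ref{cor:incoherent}). The guarantees are for our estimator, which differs from the subspace power method used in~\cite{mcpca}. Section~\ref{sec:comparison} explains why a different estimator is needed.

\section{Results}

\subsection{A model with singular contexts and unrestricted rank}

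Let $A\in\RR^{p\times r}$ have unit columns $\fa_1,\dots,\fa_r$. Let $B=(b_{ij})\in\RR^{k\times r}$ be non-negative with columns $\fb_1,\dots,\fb_r$, and put $B_i=\Diag(b_{i1},\dots,b_{ir})$. For each $i\in[k]$ we observe $N$ samples from $\Ncal(0,AB_iA\T)$, all independent. (Unknown means cost one sample per context.) The \emph{active set} of context $i$ and the \emph{support} of MCPC $j$ are
\[
I_i=\{j:b_{ij}>0\},\qquad K_j=\{i:b_{ij}>0\}.
\]
We write $s=\max_i|I_i|$ and make two assumptions.
\begin{itemize}
\item[(A1)] For all $i,i'\in[k]$, the vectors $\fa_j$ with $j\in I_i\cup I_{i'}$ are linearly independent.
\item[(A2)] The columns of $B$ are non-zero, and no two are proportional.
\end{itemize}
Assumption (A1) holds when $A$ has full column rank, and (A2) is then the identifiability condition of~\cite{mcpca}. But (A1) also holds for generic $A$ whenever $2s\le p$. In that case $r$ may exceed $p$, and even $p^2$.

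\begin{definition}
For $j\ne l$, with the conventions $1/0=\infty$ and $1/\infty=0$, let
\[
\phi_{jl}=\sum_{i\in K_j}\frac{b_{ij}}{b_{il}},\qquad
\gamma_{jl}=\Big(1-\frac{|K_j|^2}{\phi_{jl}\phi_{lj}}\Big)^{1/2},\qquad
v_{jl}=\frac{1}{\gamma_{jl}^2\,\phi_{jl}}.
\]
The \emph{separation} of $B$ is $\gamma=\min_{j\ne l}\gamma_{jl}$, or $\gamma=1$ if $r=1$. We put $J_j=\{l\ne j:K_j\subseteq K_l\}$.
\end{definition}

If $K_j\ne K_l$, then $\gamma_{jl}=1$. If $K_j=K_l$, then $\gamma_{jl}>0$ by (A2) and the Cauchy--Schwarz inequality. The separation does not change when rows or columns of $B$ are rescaled. We have $v_{jl}>0$ exactly when $l\in J_j$, and $|J_j|<s$. For positive loadings and invertible $A$, the number $v_{jl}/N$ is the classical Cram\'er--Rao variance for the leakage of $\fa_l$ into an estimate of $\fa_j$~\cite{pham}.

\subsection{One algorithm attains the Cram\'er--Rao bound for all loadings}

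The algorithm is described in Section~\ref{sec:methods}. Its input is the data and a tolerance $\theta$. It is not told $r$, $s$, $\gamma$ or the supports. Throughout, $C$ and $c$ are positive absolute constants whose values may change from line to line.

\begin{theorem}\label{thm:main}
Assume \textup{(A1)} and \textup{(A2)}. Let $\theta,\delta\in(0,1]$ and
\begin{equation}\label{eq:N}
N\ \ge\ C\,\frac{s+\log(k/\delta)}{\theta^3\gamma^2}.
\end{equation}
There is an event $\Gcal$ of probability at least $1-\delta$ on which the algorithm returns the rank $r$, the supports $K_j$, and unit vectors $\hat\fa_j$ that satisfy, after relabeling,
\begin{equation}\label{eq:expansion}
\hat\fa_j\ \propto\ \fa_j+\sum_{l\in J_j}\sqrt{\frac{v_{jl}}{N}}\;\zeta_{jl}\,\fa_l\qquad(j\in[r]).
\end{equation}
For every $j$ and every $\fc\in\RR^{J_j}$, the random vector $\zeta_j=(\zeta_{jl})_{l\in J_j}$ obeys
\begin{equation}\label{eq:subg}
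\EE\big[\langle\fc,\zeta_j\rangle^2\,\one_\Gcal\big]\le(1+\theta)\|\fc\|^2,\qquad
\EE\big[e^{\langle\fc,\zeta_j\rangle}\,\one_\Gcal\big]\le e^{(1+\theta)\|\fc\|^2/2}.
\end{equation}
On $\Gcal$, the algorithm also returns each $\fb_j$, up to a positive scalar, with relative error at most $C\sqrt{(s+\log(k/\delta))/(\theta N)}$ in every entry.
\end{theorem}

No estimator improves on~\eqref{eq:subg} by more than a factor $(1+\theta)^2$ in any direction, even if it knows the loadings and knows the MCPCs approximately.

\begin{theorem}\label{thm:lower}
Assume \textup{(A1)} and \textup{(A2)}. Let $j\in[r]$, $\theta\in(0,1]$ and $N\ge Cs/(\theta^3\gamma^2)$. There is a prior distribution on models satisfying \textup{(A1)} and \textup{(A2)} with the following properties. Each model has loading matrix $B$, up to rescaling its columns. Its $j$th MCPC is proportional to $\fa_j+\sum_{l\in J_j}\sqrt{v_{jl}/N}\,y_l\fa_l$, where $\|\fy\|_\infty\le C/\sqrt\theta$. Every estimator $\hat\fy$ satisfies
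\[
\EE\big[(\hat\fy-\fy)(\hat\fy-\fy)\T\big]\succeq(1+\theta)^{-1}I,
\]
where the expectation is over the prior and the data.
\end{theorem}

The two theorems determine the optimal cosine error $\ell_j=1-|\langle\hat\fa_j,\fa_j\rangle|$.

\begin{corollary}\label{cor:cos}
Under the hypotheses of Theorem~\ref{thm:main}, we have $\EE[\ell_j\one_\Gcal]\le\frac{1+\theta}{N}\sum_lv_{jl}$. For fixed $(A,B)$ and $\theta=N^{-1/4}$, the algorithm satisfies
\[
\limsup_{N\to\infty}N\,\EE\,\ell_j\ \le\ \mathcal R_j:=\frac12\sum_{l\in J_j}v_{jl}\big(1-\langle\fa_j,\fa_l\rangle^2\big).
\]
Every sequence of estimators has $\liminf_N\sup N\,\EE\,\ell_j\ge\mathcal R_j$, where the supremum is over the models in any neighborhood of $(A,B)$ that have the same supports.
\end{corollary}

\subsection{The supports decide which MCPCs are found exactly}

If no other MCPC is active in all the contexts of $\fa_j$, then $J_j$ is empty and~\eqref{eq:expansion} gives $\hat\fa_j=\pm\fa_j$. For such an MCPC, $s$ samples per context suffice almost surely; see Lemma~\ref{lem:supports}. Theorem~\ref{thm:lower} rules out exact recovery of every other MCPC.

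Exact recovery is common when loadings are sparse. The synthetic benchmark of~\cite{mcpca} has $k=50$, $r=60$ and loadings of density $0.2$. With independent entries, $K_j\subseteq K_l$ has probability $0.84^{50}$. The expected fraction of MCPCs with $J_j\neq\emptyset$ is then at most $59\cdot0.84^{50}<0.01$.

\subsection{Faster rates for incoherent loadings}

\begin{corollary}\label{cor:incoherent}
Suppose that $A$ has full column rank and that the columns of $B$ are non-zero, with pairwise cosines at most $\varrho\le\frac12$. If $N\ge C(1+k\varrho)(r+\log(k/\delta))$, then with probability at least $1-\delta$ the algorithm with $\theta=1$ satisfies
\[
\max_j\ell_j\ \le\ C\,\kappa(M)\,\varrho\;\frac{r+\|A\|^2\log(2r/\delta)}{N}.
\]
\end{corollary}

In the setting of~\eqref{eq:old}, $\varrho=\Ocal(p^{-1/2})$ and $\|A\|^2\le1+r\varrho=\Ocal(\sqrt p)$. The corollary then gives the following comparison, in which the sample size of~\cite{mcpca} is shown for $\sigma_r(M)$ of order one.
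\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
& samples per context & cosine error & failure probability\\
\hline
Wang et al.~\cite{mcpca} & $pk$ & $\kappa(M)\sqrt{pk/N}$ & $2ke^{-p}$\\
Corollary~\ref{cor:incoherent} & $p+k\sqrt p$ & $\kappa(M)\,p/N$ & $2ke^{-p}$\\
Corollary~\ref{cor:incoherent} & $p+k\sqrt p$ & $\kappa(M)\sqrt p/N$ & $2ke^{-\sqrt p}$\\
\hline
\end{tabular}
\end{center}

\section{Discussion}

We showed that the accuracy of MCPCA is governed by ratios of loadings. A context in which $\fa_l$ is weak and $\fa_j$ is strong suppresses the leakage of $\fa_l$ into $\hat\fa_j$. If $\fa_l$ is absent from that context, the leakage disappears. Widely varying loadings are thus a source of information, and Theorem~\ref{thm:main} extracts it without paying for the large condition numbers that they cause.

Assumption (A1) cannot be weakened to linear independence within each context. Take $p=k=2$, with one MCPC shared and one private to each context. Any unit vector $\fa$ can serve as the shared MCPC, because $\Sigma_i-\fa\fa\T/(\fa\T\Sigma_i^{-1}\fa)$ is positive semidefinite of rank one. Dense overcomplete models, which violate (A1), are not covered by our results.

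As a function of $s$ and $\gamma$, the sample size~\eqref{eq:N} is optimal up to a factor $\log s$; see Section~\ref{sec:comparison}. We do not claim that it is optimal for each individual $B$, or in its dependence on $\theta$. Like~\eqref{eq:old}, our results assume that the data follow the Gaussian model exactly. The treatment of zero loadings relies on this, since it computes exact ranks. Additive noise and a floating-point implementation are left for future work.

\section{Methods}\label{sec:methods}

The algorithm is deterministic. It uses a number of real arithmetic operations, real powers, comparisons and symmetric eigendecompositions that is polynomial in $p$, $k$ and $N$. It stops with a failure if a step is undefined or a loop exceeds the length proved below; we count a failure as $\ell_j=1$.

\subsection{Lifting the data}\label{sec:lift}
In each context, set aside $N_1=\lceil\theta N/4\rceil$ pilot samples, with second-moment matrix $\tilde S_i$. Let $S_i$ be the second-moment matrix of the other $N_2=N-N_1$ samples, and let $V_i$ be the range of $\tilde S_i$. Form the external direct sum $V_1\oplus\dots\oplus V_k$, with inclusions $\iota_i$. Take its quotient by
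\begin{equation}\label{eq:relations}
\Span\{\iota_i\fx-\iota_{i'}\fx:\ i,i'\in[k],\ \fx\in V_i\cap V_{i'}\},
\end{equation}
and choose coordinates on the quotient. Replace each sample $\fx$ of context $i$ by the class of $\iota_i\fx$. In the steps below, $\tilde S_i$, $S_i$ and $V_i$ refer to these lifted data.

\subsection{Finding the supports}\label{sec:supports}
For $K\subseteq[t]$ with $t\le k$, put
\[
U_K=\bigcap_{i\in K}V_i,\qquad W_{K,t}=\bigcap_{i\in[t]\setminus K}V_i^\perp,\qquad W_K=W_{K,k},
\]
where an empty intersection is the whole space. Keep $K$ at level $t$ if $U_K$ is not orthogonal to $W_{K,t}$. Start from $K=\emptyset$ at level $0$. For each set $K$ kept at level $t$, test $K$ and $K\cup\{t+1\}$ at level $t+1$. The next two steps are run for each set $K$ kept at level $k$. We write $n=|K|$ and number the contexts in $K$ as $1,\dots,n$.

\subsection{Estimating the loadings}\label{sec:loadings}
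Choose a basis of $U_K/(U_K\cap W_K^\perp)$, and let $m$ be the dimension of this space. Let $Q_i$ be the $m\times m$ matrix of the quadratic form that sends a class to the minimum of $\fa\T\tilde S_i^\dagger\fa$ over its representatives $\fa$.
\begin{enumerate}
\item[(L1)] Write $X\#_\tau Y=X^{1/2}(X^{-1/2}YX^{-1/2})^\tau X^{1/2}$. Compute the geometric mean $\bar Q=\bar Q_n$ from $\bar Q_1=Q_1$ and $\bar Q_t=\bar Q_{t-1}\#_{1/t}Q_t$. Replace each $Q_i$ by $\bar Q^{-1/2}Q_i\bar Q^{-1/2}$.
\item[(L2)] For $X\in\RR^{m\times m}$, put $X_i=Q_i^{-1/2}XQ_i^{1/2}$ and
\[
\nu(X)^2=\frac1n\sum_i\|X_i\|_F^2,\qquad\chi(X)^2=\frac1n\sum_i\|X_i-X_i\T\|_F^2.
\]
Let $\mathcal C$ be spanned by generalized eigenvectors for the $m$ smallest eigenvalues of $\chi^2$ relative to $\nu^2$. Put $\Scal=\{X+X\T:X\in\mathcal C\}$.
\item[(L3)] Compute unit vectors $\fu_1,\dots,\fu_m$ from $\Scal$ by the procedure of Lemma~\ref{lem:all}.
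\item[(L4)] Give each eigenvalue of $Q_i$ a weight equal to the squared length of the projection of $\fu_j$ onto its eigenspace. Let $\hat d_{ij}$ be a weighted median of the eigenvalues.
\end{enumerate}
The estimated loadings are $\hat b_{ij}=1/\hat d_{ij}$ for $i\in K$, and $\hat b_{ij}=0$ for the other contexts.

\subsection{Estimating the MCPCs}
For each of these $m$ loading vectors, maximize
\begin{equation}\label{eq:ratio}
\frac{\langle\fa,\fw\rangle}{\sum_{i\in K}\big(\hat b_{ij}\,\fa\T S_i^\dagger\fa+\hat b_{ij}^{-1}\,\fw\T S_i\fw\big)}
\end{equation}
over non-zero pairs $(\fa,\fw)\in U_K\times W_K$. This is a symmetric generalized eigenvalue problem. Send the maximizing $\fa$ back to $\RR^p$ by the map $\sum_i\iota_i\fx_i\mapsto\sum_i\fx_i$, and normalize it to obtain $\hat\fa_j$.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{SI-\arabic{section}}
\renewcommand{\theHsection}{SI.\arabic{section}}

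\section{Details of the model}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a linear map. The orthogonal projector onto a subspace $\Scal$ is $P_\Scal$. Spaces of matrices carry the Frobenius inner product.

\subsection{Reduction to an invertible matrix of MCPCs}

By (A1), any $s$ or more samples from context $i$ almost surely span $V_i=\Span\{\fa_j:j\in I_i\}$. We work on this event from now on.

\begin{lemma}\label{lem:lift}
The quotient in Section~\ref{sec:lift} has a basis $\tilde\fa_1,\dots,\tilde\fa_r$ such that $\iota_i\fa_j$ has class $\tilde\fa_j$ for all $i\in K_j$. The map back to $\RR^p$ is well defined and sends $\tilde\fa_j$ to $\fa_j$.
\end{lemma}
\begin{proof}
The direct sum has the basis $\{\iota_i\fa_j:j\in I_i\}$. By (A1), the space $V_i\cap V_{i'}$ is spanned by the $\fa_j$ with $j\in I_i\cap I_{i'}$. So~\eqref{eq:relations} is spanned by the differences $\iota_i\fa_j-\iota_{i'}\fa_j$ with $i,i'\in K_j$. The quotient therefore has one basis vector for each $j$. The summation map vanishes on these differences and sends $\iota_i\fa_j$ to $\fa_j$.
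\end{proof}

The lifted data thus follow the model with the same $B$ and an invertible $r\times r$ matrix of MCPCs. An expansion of the form~\eqref{eq:expansion} is preserved by the map back to $\RR^p$, and its image is non-zero because $\{j\}\cup J_j\subseteq I_i$ for $i\in K_j$. In proving Theorem~\ref{thm:main}, we may therefore assume that $A$ is invertible; the lengths of its columns will play no role. Let $\fw_1,\dots,\fw_r$ be the dual basis, so that $\langle\fw_j,\fa_l\rangle$ is $1$ for $j=l$ and $0$ otherwise.

\begin{lemma}\label{lem:supports}
The sets kept at level $t$ in Section~\ref{sec:supports} are exactly the sets $K_l\cap[t]$, so there are at most $r$ of them. Moreover,
\[
U_K=\Span\{\fa_l:K_l\supseteq K\},\qquad W_K=\Span\{\fw_l:K_l\subseteq K\},
\]
and $U_K\cap W_K^\perp=\Span\{\fa_l:K_l\supsetneq K\}$. In particular, $U_{K_j}=\RR\fa_j$ if $J_j=\emptyset$.
\end{lemma}
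\begin{proof}
We have $V_i^\perp=\Span\{\fw_l:l\notin I_i\}$. Intersecting coordinate subspaces gives the formula for $U_K$, and also $W_{K,t}=\Span\{\fw_l:K_l\cap[t]\subseteq K\}$. These spaces fail to be orthogonal exactly when some index $l$ occurs in both, which means $K_l\cap[t]=K$. The remaining claims follow by taking $t=k$.
\end{proof}

\subsection{The information in a pair of loading vectors}

\begin{lemma}\label{lem:pair}
Let $j\ne l$ and $x,y\in\RR$. Suppose $x=0$ if $\phi_{jl}=\infty$, and $y=0$ if $\phi_{lj}=\infty$. With the convention $0\cdot\infty=0$,
\[
q:=\sum_{i\in K_j\cap K_l}\frac{(xb_{ij}-yb_{il})^2}{b_{ij}b_{il}}\ \ge\ \frac{\gamma^2}{2}\big(\phi_{jl}x^2+\phi_{lj}y^2\big).
\]
If $l\in J_j$, then $q\ge x^2/v_{jl}$, with equality for $y=|K_j|x/\phi_{lj}$.
\end{lemma}
\begin{proof}
Expanding gives $q=\phi_{jl}x^2-2|K_j|xy+\phi_{lj}y^2$. If $K_j\ne K_l$, then $xy=0$ and both claims are immediate. Otherwise
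\[
2|K_j||xy|\le(1-\gamma_{jl}^2)^{1/2}(\phi_{jl}x^2+\phi_{lj}y^2),
\]
and $1-(1-\gamma_{jl}^2)^{1/2}\ge\gamma^2/2$. Minimizing over $y$ gives the second claim.
\end{proof}

\section{Comparison to prior work}\label{sec:comparison}

\subsection{The subspace power method}
For $r=p$, the objective used in~\cite{mcpca} amounts to minimizing $\sum_i\|S_i\fw-b_i\fa\|^2$ over all $\fw$ and unit vectors $\fa,\fb$. Our problem~\eqref{eq:ratio} uses the same residuals, but weights them by $(b_iS_i)^\dagger$ and restricts $\fa$ and $\fw$ to subspaces. These changes matter. Take $A=I_2$, $\fb_1=(1,1,0)$ and $\fb_2=(0,1,1)$, and let $Z$ be the off-diagonal entry of $S_2$. Linearizing the unweighted problem at $\fa\propto(1,\alpha)$ and $\fw\propto(1,\omega)$ leaves $\alpha^2+(Z+\omega-\alpha)^2+\omega^2$, which is minimized at $\alpha=Z/3$. Thus the unweighted estimator has a non-zero first-order error in a model where the optimal error is zero.

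\subsection{Gaussian source separation}
The quadratic form in Lemma~\ref{lem:pair} is the Fisher information found in the work of Pham and Cardoso~\cite{pham}. They also observed that a silent source permits error-free separation. Describing one source by a pair $(\fa,\fw)$ is the approach of independent component extraction; see~\cite{kautsky}, which also gives Cram\'er--Rao bounds for mixtures that are invertible only within blocks. Finite-sample bounds for a related causal model with several environments appear in~\cite{lee}.

The closest result is that of Bi et al.~\cite{bi}. They take $A$ invertible, and loadings in $[1/L,L]$ with column means one. Put $\Delta_{jl}=(\phi_{jl}+\phi_{lj})/k-2$ and $\mathcal E_j=\sum_{l\ne j}1/\Delta_{jl}$. They bound the squared error in source coordinates by a constant times $\mathcal E_j/(kN)$, once $N$ exceeds a constant times $(r+\log(kN))/\min\Delta_{jl}$. Both constants depend on $L$. For unknown loadings, they need a lower bound on $\min\Delta_{jl}$ and a grid in $k$ dimensions, and the error is averaged over $j$. Our algorithm shares their two-stage design, in which loadings are located on one part of the sample and an eigenvalue problem is solved on another. In their setting $\Delta_{jl}$ is comparable to $\gamma_{jl}^2$, so the two sample sizes have the same form. Theorem~\ref{thm:main} removes the dependence on $L$, admits zero loadings and $r>p$, takes polynomial time for every $k$, and gives the sharp constant with sub-Gaussian tails.

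For orthogonal $A$, Theorem~1 of~\cite{bi} bounds the worst-case squared sine of the angle error from below by a constant times $\mathcal E_j/(kN+\mathcal E_j)$. Take $r=s$ and loadings $1\pm\tau$ with $\tau\le\frac12$, with signs given by a balanced binary code of length $k\asymp\log s$ and distance proportional to $k$. Then $\gamma\asymp\tau$ and $\mathcal E_j\asymp s/\gamma^2$. Small error therefore requires $N\gtrsim s/(\gamma^2\log s)$.

\subsection{Subspace and tensor methods}
The identity for $V_i\cap V_{i'}$ in Lemma~\ref{lem:lift} is standard in dictionary learning~\cite{hillar}, and Novikov and White~\cite{novikov} recover dictionary elements by intersecting subspaces. We use the intersections to glue the contexts together, which also handles MCPCs that no intersection isolates. Step (L2) is a weighted form of the approximate commutants used for joint block diagonalization~\cite{maehara,cai}. Step (L3) is close to orthogonal tensor decomposition under constant spectral error, for which randomized methods were given in~\cite{mss,ss}. We follow those works in controlling the operator norm of the recovered vectors before removing them. Our rounding is instead a Cheeger-type sweep over spectral projectors, analyzed with an inequality of Connes~\cite{connes}.

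\section{Recovery of the loadings}

This section is deterministic. It shows that (L1)--(L4) find every loading to small relative error, with no dependence on dimension or conditioning.

\begin{proposition}\label{prop:loadings}
Let $(d_{ij})$ be a positive $n\times m$ matrix with separation at least $\gamma$, and put $D_i=\Diag(d_{i1},\dots,d_{im})$. Suppose that, for an invertible matrix $F$ and some $\eps\le c\gamma$,
\begin{equation}\label{eq:sandwich}
e^{-\eps}FD_iF\T\preceq Q_i\preceq e^{\eps}FD_iF\T\qquad(i\in[n]).
\end{equation}
Then, after relabeling, there are scalars $c_j>0$ such that the output of \textup{(L1)--(L4)} satisfies $|\log(\hat d_{ij}/(c_jd_{ij}))|\le C\eps$ for all $i$ and $j$.
\end{proposition}

\subsection{Rounding a subspace of nearly diagonal matrices}

Fix an orthonormal basis $\fe_1,\dots,\fe_m$ of $\RR^m$, unknown to the procedures below. Entries of vectors and matrices refer to this basis. For $T\subseteq[m]$, put $\Dcal_T=\Span\{\fe_l\fe_l\T:l\in T\}$, and let $\Dcal=\Dcal_{[m]}$. We will use the following standard fact. If two subspaces have equal dimension and each unit vector of one is within $\eta$ of the other, then their projectors differ by at most $\eta$.

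\begin{lemma}\label{lem:one}
Let $\Scal$ be a space of symmetric matrices with $\|P_\Scal-P_{\Dcal_T}\|\le\eta\le c$, where $T\ne\emptyset$. From $\Scal$ one can compute, in polynomial time, a unit vector $\fu$ with $\langle\fu,\fe_l\rangle^2\ge1-20\eta$ for some $l\in T$.
\end{lemma}

\begin{proof}
For a non-zero orthogonal projector $\Pi$, put
\[
f(\Pi)=\frac{\dist(\Pi,\Scal)^2}{\rank\Pi},\qquad
f_0(\Pi)=\frac{\dist(\Pi,\Dcal_T)^2}{\rank\Pi}=1-\frac{\sum_{l\in T}\Pi_{ll}^2}{\rank\Pi}.
\]
Then $|\sqrt f-\sqrt{f_0}|\le\eta$. Given a unit $X\in\Scal$ and $2\le q\le m+1$, consider the projectors onto the $q'$ leading eigenvectors of $X$ or of $-X$, for $1\le q'<q$. The \emph{$q$-sweep} of $X$ returns the one with the smallest value of $f$.

The procedure starts with the $(m+1)$-sweep $\Pi$ of any unit element of $\Scal$. While $q=\rank\Pi\ge2$, it finds a unit $X\in\Scal$ that minimizes $\|X-\Pi X\Pi\|_F$ subject to $\tr(\Pi X)=0$, which is an eigenvalue problem. It then replaces $\Pi$ by the $q$-sweep of $X$. After fewer than $m$ rounds, $\Pi=\fu\fu\T$. We show that $f_0(\Pi)\le20\eta$ throughout. This suffices, since $\max_{l\in T}u_l^2\ge\sum_{l\in T}u_l^4=1-f_0(\fu\fu\T)$.

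\emph{One sweep.} Let $X\in\Scal$ have norm one, and put $D=P_{\Dcal_T}X$. Let $(\sigma_a,\fx_a)$ and $(\tau_b,\fy_b)$ be orthonormal eigenpairs of $X$ and $D$. Let $\Pi_t$ and $\Pi'_t$ be their spectral projectors for eigenvalues greater than $\sqrt t$. Following Connes~\cite{connes}, we compute
\begin{align*}
\int_0^\infty\|\Pi_t-\Pi_t'\|_F^2\,dt
&=\sum_{a,b}\langle\fx_a,\fy_b\rangle^2\,\big|(\sigma_a)_+^2-(\tau_b)_+^2\big|\\
&\le\|X-D\|_F\,(\|X\|_F+\|D\|_F)\le2\eta,
\end{align*}
by the Cauchy--Schwarz inequality. Since $\Pi_t'\in\Dcal_T$, the integrand is at least $f_0(\Pi_t)\rank\Pi_t$ whenever $\Pi_t\ne0$.

Let $\lambda_1\ge\dots\ge\lambda_m$ be the positive parts of the eigenvalues of $X$, and put $\lambda_{m+1}=0$. For $t>\lambda_q^2$ we have $\rank\Pi_t<q$, and
\[
\int_{\lambda_q^2}^\infty\rank\Pi_t\,dt=\sum_{a\le q}(\lambda_a^2-\lambda_q^2)=:h_q(X).
\]
So if $\max\{h_q(X),h_q(-X)\}\ge\frac19$, some candidate in the $q$-sweep has $f_0\le18\eta$. The returned projector then has $f_0\le(\sqrt{18\eta}+2\eta)^2\le20\eta$. This applies to the first sweep, because $h_{m+1}(X)+h_{m+1}(-X)=1$.

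\emph{One round.} Suppose $f_0(\Pi)\le20\eta$ and $q=\rank\Pi\ge2$. Then $\sum_{l\in T}\Pi_{ll}^2>1$, so $|T|\ge2$. Let $\pi_1\ge\pi_2$ be the two largest entries $\Pi_{ll}$ with $l\in T$. We have
\[
q(1-20\eta)\le\pi_1^2+\pi_2(q-\pi_1)\le1+\pi_2(q-1),
\]
so $\pi_2\ge1-40\eta$. Every diagonal $D$ supported on these two indices satisfies
\[
\|D-\Pi D\Pi\|_F\le2\|(I-\Pi)D\|_F\le C\sqrt\eta\,\|D\|_F.
\]
Some non-zero such $D$ has $\tr(\Pi\,P_\Scal(D))=0$, and $\|P_\Scal(D)-D\|_F\le\eta\|D\|_F$. Hence the minimizer $X$ exists and satisfies $\|X-\Pi X\Pi\|_F\le C\sqrt\eta$.

Let $\mu\in\RR^q$ list the eigenvalues of $\Pi X\Pi$ on the range of $\Pi$, in decreasing order. Its entries sum to zero, and $\|\mu\|\ge1-C\sqrt\eta$. By the Hoffman--Wielandt inequality, $(\lambda_1,\dots,\lambda_q)$ is within $C\sqrt\eta$ of the positive part $\mu_+$. Since $h_q(X)\ge\sum_{a\le q}(\lambda_a-\lambda_q)^2$, we get $\sqrt{h_q(X)}\ge\dist(\mu_+,\RR\one)-C\sqrt\eta$. The same holds for $-X$ and the negative part $\mu_-$. As $\mu=\mu_+-\mu_-$ is orthogonal to $\one$,
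\[
\sqrt{h_q(X)}+\sqrt{h_q(-X)}\ge\|\mu\|-C\sqrt\eta\ge\tfrac23.
\]
So the next projector also has $f_0\le20\eta$.
\end{proof}

\begin{lemma}\label{lem:all}
There is an absolute constant $\eta_0>0$ with the following property. From a space $\Scal$ of symmetric matrices with $\|P_\Scal-P_\Dcal\|\le\eta_0$, one can compute in polynomial time unit vectors $\fu_1,\dots,\fu_m$ with $\|\fu_j-\fe_j\|\le\frac14$, up to order and signs.
\end{lemma}

\begin{proof}
Suppose we have found unit vectors with $\|\fu_j-\fe_j\|\le4\eta_0$ for $j$ in a proper subset $L$ of $[m]$, possibly empty. Signs are absorbed into the $\fe_j$. We show how to find one more.

Consider matrices with columns indexed by $L$. Let $\mathcal K_1$ be the unit ball of the operator norm. Let $\mathcal K_2$ consist of the matrices whose $j$th column is within $4\eta_0$ of $\fu_j$, for each $j$. Both sets are convex and contain $[\fe_j]_{j\in L}$. Start from $Y=[\fu_j]_{j\in L}$. While $\|Y\|>2$, project $Y$ onto $\mathcal K_1$ by truncating its singular values, and then project onto $\mathcal K_2$. Each round lowers $\|Y-[\fe_j]_{j\in L}\|_F^2$ by at least one, so there are at most $m$ rounds. We obtain columns $\fy_j$ with $\|\fy_j-\fe_j\|\le8\eta_0$ and $\|Y\|\le2$.

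Put $\Phi(X)=(\fy_j\T X\fy_j)_{j\in L}$, so that $\|\Phi(X)\|\le\|Y\T XY\|_F\le4\|X\|_F$. On diagonal matrices, $\Phi(\Diag(d))=d_L+Ed$, where $E_{jl}=\langle\fy_j,\fe_l\rangle^2-\langle\fe_j,\fe_l\rangle^2$. The absolute row sums of $E$ are at most $\|\fy_j-\fe_j\|\|\fy_j+\fe_j\|\le24\eta_0$. Its absolute column sums are at most $\|Y\|^2+1\le5$. So $\|E\|\le C\sqrt{\eta_0}$.

Let $\Scal'=\Scal\cap\ker\Phi$, which has dimension at least $m-|L|$. A unit $X\in\Scal'$ is within $\eta_0$ of its diagonal part $\Diag(d)$, and $\|d_L\|\le4\eta_0+\|E\|$. Hence $X$ is within $C\sqrt{\eta_0}$ of $\Dcal_T$, where $T=[m]\setminus L$. This forces $\dim\Scal'=|T|$ and $\|P_{\Scal'}-P_{\Dcal_T}\|\le C\sqrt{\eta_0}$.

For small $\eta_0$, Lemma~\ref{lem:one} applied to $\Scal'$ gives a unit $\fu$ with $u_l^2\ge0.9$ for some $l\notin L$. The matrix $P_\Dcal(\fu\fu\T)$ has leading eigenvector $\fe_l$ and eigenvalue gap at least $0.8$. It is within $\eta_0$ of $P_\Scal(\fu\fu\T)$. By the Davis--Kahan theorem, the leading unit eigenvector of $P_\Scal(\fu\fu\T)$ is within $4\eta_0$ of $\pm\fe_l$. We take it as $\fu_l$.
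\end{proof}

\subsection{From the subspace to the loadings}

\begin{proof}[Proof of Proposition~\ref{prop:loadings}]
Put $\eta=\eps/\gamma$. By rescaling the columns of $F$, we may assume that $\prod_id_{ij}=1$ for each $j$. This accounts for the scalars $c_j$.

\emph{Step} (L1). The mean $X\#_\tau Y$ is monotone in both arguments, commutes with congruences, and equals $X^{1-\tau}Y^\tau$ for commuting matrices~\cite{kubo}. So~\eqref{eq:sandwich} gives $e^{-\eps}FF\T\preceq\bar Q\preceq e^\eps FF\T$. After (L1), condition~\eqref{eq:sandwich} holds with a new $F$ whose singular values lie in $[e^{-\eps/2},e^{\eps/2}]$. We use as coordinates the columns $\fe_j$ of its orthogonal polar factor. Then $\|F-I\|\le\eps$ and $\|F^{-1}-I\|\le\eps$.

\emph{Step} (L2). Write $Q_i=FD_i^{1/2}G_iD_i^{1/2}F\T$, where $e^{-\eps}I\preceq G_i\preceq e^\eps I$. Then $Q_i^{1/2}=FD_i^{1/2}G_i^{1/2}O_i$ for an orthogonal $O_i$. Given $X$, put $Y=F^{-1}XF$ and $Y_i=D_i^{-1/2}YD_i^{1/2}$. Define $\nu_0(Y)$ and $\chi_0(Y)$ as in (L2), with $Y_i$ in place of $X_i$. We have $O_iX_iO_i\T=G_i^{-1/2}Y_iG_i^{1/2}$, which is within $2\eps\|Y_i\|_F$ of $Y_i$. Hence
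\[
|\nu(X)-\nu_0(Y)|\le2\eps\,\nu_0(Y),\qquad|\chi(X)-\chi_0(Y)|\le4\eps\,\nu_0(Y).
\]
The seminorm $\chi_0$ vanishes on the $m$-dimensional space $\Dcal$. By the min--max principle, $\chi\le C\eps\nu$ on $\mathcal C$. Therefore $\chi_0(Y)\le C\eps\nu_0(Y)$ for $X\in\mathcal C$.

Split $Y=Y^{\rm d}+Y^{\rm o}$ into its diagonal and off-diagonal parts. Then
\[
\nu_0(Y)^2=\|Y^{\rm d}\|_F^2+\nu_0(Y^{\rm o})^2,\qquad
\chi_0(Y)\ge\gamma\,\nu_0(Y^{\rm o}),\qquad
\nu_0(Y^{\rm o})\ge\|Y^{\rm o}\|_F.
\]
The second relation is Lemma~\ref{lem:pair}, summed over ordered pairs. The third holds because $\frac1n\sum_id_{il}/d_{ij}\ge1$, by the AM--GM inequality. It follows that $\|Y^{\rm o}\|_F\le C\eta\|Y^{\rm d}\|_F$ for $X\in\mathcal C$. Since $\|X-Y\|_F\le C\eps\|Y\|_F$, we obtain
\[
\big\|\tfrac12(X+X\T)-Y^{\rm d}\big\|_F\le\|X-Y^{\rm d}\|_F\le C\eta\|Y^{\rm d}\|_F.
\]
So symmetrization is injective on $\mathcal C$, and $\|P_\Scal-P_\Dcal\|\le C\eta\le\eta_0$. By Lemma~\ref{lem:all}, step (L3) returns vectors with $\|\fu_j-\fe_j\|\le\frac14$, up to order and signs.

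\emph{Step} (L4). Fix $i$ and $j$. Put $R=Q_i/d_{ij}$, $\fx=F\fe_j$ and $\fy=(F^{-1})\T\fe_j$. Then
\[
\|R^{-1/2}(\fx-R\fy)\|^2=(G_i^{-1}+G_i-2I)_{jj}\le4\eps^2.
\]
The matrices $(I+R)^{-1}R^{1/2}$, $(I+R)^{-1}$ and $(I+R)^{-1}R$ have norms at most $\frac12$, $1$ and $1$. Hence
\[
\|(I+R)^{-1}(I-R)\fe_j\|\le\eps+\|\fx-\fe_j\|+\|\fy-\fe_j\|\le3\eps.
\]
Let $\Pi$ be the spectral projector of $R$ for the eigenvalues $\rho$ with $|1-\rho|>12\eps(1+\rho)$. Then $\|\Pi\fe_j\|\le\frac14$, so $\|\Pi\fu_j\|^2\le\frac14$. The remaining eigenvalues lie in an interval on which $|\log\rho|\le C\eps$, and they carry weight at least $\frac34$. Every weighted median lies in that interval.
\end{proof}

\section{Error analysis}

We now study the maximizer of~\eqref{eq:ratio} for fixed estimated loadings. We show that it is an odd function of a Gaussian vector, and that its Lipschitz constant is close to one when errors are measured by the Fisher information. Gaussian concentration then gives the sharp constant.

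\begin{proposition}\label{prop:final}
Let $A$ be invertible. Fix $j$, put $K=K_j$, and let $u\ge1$ and $\sqrt{(s+u)/N_2}\le\eps\le c\gamma$. Suppose that the numbers $\hat b_{ij}$ are non-random and satisfy $|\log(\hat b_{ij}/(c_jb_{ij}))|\le\eps$ for $i\in K$ and some $c_j>0$. There is an event $\Gcal_j$ of probability at least $1-4ke^{-u}$ on which the maximizer of~\eqref{eq:ratio} is unique up to scale, with $\fa\propto\fa_j+\sum_{l\in J_j}\sqrt{v_{jl}}\,\psi_l\fa_l$. For all $\fc\in\RR^{J_j}$,
\[
\EE[\langle\fc,\psi\rangle^2\one_{\Gcal_j}]\le\sigma^2\|\fc\|^2,\qquad
\EE[e^{\langle\fc,\psi\rangle}\one_{\Gcal_j}]\le e^{\sigma^2\|\fc\|^2/2},\qquad
\text{where }\sigma^2=\frac{1+C\eps/\gamma}{N_2}.
\]
\end{proposition}

\subsection{Gaussian tools}

If $G$ is the second-moment matrix of $N'\ge s+u$ standard Gaussian vectors of dimension at most $s$, then
\begin{equation}\label{eq:wishart}
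\|G-I\|\le C\sqrt{(s+u)/N'}
\end{equation}
with probability at least $1-2e^{-u}$~\cite[Theorem 4.6.1]{vershynin}.

\begin{lemma}\label{lem:conc}
\textup{(a)} Let $g$ be a standard Gaussian vector, let $\Omega=-\Omega$ be a Borel set, and let $\psi:\Omega\to\RR^d$ be odd and $\sigma$-Lipschitz. Put $\Gcal=\{g\in\Omega\}$ and $\zeta=\psi(g)$ on $\Gcal$. For all $\fc$,
\[
\EE[\langle\fc,\zeta\rangle^2\one_\Gcal]\le\sigma^2\|\fc\|^2,\qquad\EE[e^{\langle\fc,\zeta\rangle}\one_\Gcal]\le e^{\sigma^2\|\fc\|^2/2}.
\]
\textup{(b)} Let $\zeta$ and $\Gcal$ be any random vector and event that satisfy the second inequality for all $\fc$. For every matrix $\Theta$ and $t>0$,
\[
\mathbb P\big(\Gcal\cap\{\|\Theta\zeta\|>\sigma(\|\Theta\|_F+\sqrt{2t}\,\|\Theta\|)\}\big)\le e^{-t}.
\]
\end{lemma}
\begin{proof}
(a) Extend $\langle\fc,\psi\rangle$ to a $\sigma\|\fc\|$-Lipschitz function on the whole space, and take its odd part. This is still an extension, it has the same Lipschitz bound, and its mean is zero. A mean-zero $L$-Lipschitz function $f$ satisfies $\EE f(g)^2\le L^2$ and $\EE e^{f(g)}\le e^{L^2/2}$~\cite[Theorems 3.20 and 5.5]{blm}.

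(b) We use the argument of~\cite{hkz}. Assume $\sigma=1$ and $\Theta\ne0$. Averaging over $\fc=\sqrt{2\tau}\,\Theta\T g'$, for an independent standard Gaussian $g'$, gives
\[
\EE[e^{\tau\|\Theta\zeta\|^2}\one_\Gcal]\le\EE e^{\tau\|\Theta\T g'\|^2}\le\exp\Big(\frac{\tau\|\Theta\|_F^2}{1-2\tau\|\Theta\|^2}\Big).
\]
Put $y=\|\Theta\|_F+\sqrt{2t}\|\Theta\|$. Choose $\tau$ with $1-2\tau\|\Theta\|^2=\|\Theta\|_F/y$, and apply Markov's inequality.
\end{proof}

\subsection{Sensitivity of the maximizer}

Assume the hypotheses of Proposition~\ref{prop:final}, and put $n=|K|$ and $\eta=\eps/\gamma$. Sums over $i$ run over $K$. We may take $c_j=1$, since a common scalar is absorbed by rescaling $\fa$ and $\fw$ in opposite directions. Write $z=(\fa,\fw)\in U_K\times W_K$ as
\[
\fa=\alpha_0\fa_j+\sum_{l\ne j}\alpha_l\fa_l,\qquad\fw=\omega_0\fw_j+\sum_{l\ne j}\omega_l\fw_l.
\]
By Lemma~\ref{lem:supports}, $\alpha_l=0$ unless $K_l\supseteq K$, and $\omega_l=0$ unless $K_l\subseteq K$. For $i\in K$, define vectors indexed by $l\in I_i\setminus\{j\}$ by
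\begin{equation}\label{eq:local}
\alpha^i_l=\alpha_l\sqrt{b_{ij}/b_{il}},\qquad\omega^i_l=\omega_l\sqrt{b_{il}/b_{ij}}.
\end{equation}
We use three quadratic forms:
\begin{align*}
\|z\|_*^2&=n(\alpha_0^2+\omega_0^2)+\textstyle\sum_i(\|\alpha^i\|^2+\|\omega^i\|^2),\\
|z|^2&=n(\alpha_0-\omega_0)^2+\textstyle\sum_i\|\alpha^i-\omega^i\|^2,\\
\pi(z)&=n\langle\fa,\fw\rangle=n\alpha_0\omega_0+\textstyle\sum_i\langle\alpha^i,\omega^i\rangle.
\end{align*}
A quadratic form and its symmetric bilinear form share the same symbol. Thus $|\pi(z,z')|\le\frac12\|z\|_*\|z'\|_*$. On the hyperplane $\Xcal=\{\alpha_0=0\}$, Lemma~\ref{lem:pair} gives
\begin{equation}\label{eq:norms}
\|x\|_*\le\frac{\sqrt2}{\gamma}|x|,\qquad\sum_{l\in J_j}\frac{\alpha_l^2}{v_{jl}}\le|x|^2,\qquad\sqrt n\,|\omega_0|\le|x|\qquad(x\in\Xcal).
\end{equation}

Let $G_i$ be the second-moment matrix of the $N_2$ standardized latent vectors in context $i$. It is indexed by $I_i$, with $j$ first. Factor
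\[
\frac{b_{ij}}{\hat b_{ij}}\,G_i=\Lambda_i\Lambda_i\T,\qquad\Lambda_i=\begin{bmatrix}g_i&0\\ \xi_i&H_i\end{bmatrix},
\]
with $g_i>0$ and $H_i$ symmetric positive definite. By the Bartlett decomposition, $\xi_i$ is independent of $(g_i,H_i)$ and has law $\Ncal(0,(b_{ij}/\hat b_{ij})I/N_2)$. To see this, condition on the $N_2$ values of latent variable $j$, and split the values of each other variable into components parallel and orthogonal to that vector.

By~\eqref{eq:wishart}, outside an event of probability $2ke^{-u}$, the quantities $|g_i-1|$, $\|H_i-I\|$ and $\|\xi_i\|$ are all at most $C_0\eps$, for an absolute constant $C_0$. We condition on values of $(g_i,H_i)$ with these bounds. We regard $\xi=(\xi_i)_{i\in K}$ as a variable in the convex symmetric set
\[
\Omega=\{\xi:\ \|\xi_i\|\le C_0\eps\text{ for all }i\}.
\]
Define the residual $Rz=(R_iz)_{i\in K}$ by
\begin{equation}\label{eq:R}
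R_iz=\Lambda_i^{-1}\begin{bmatrix}\alpha_0\\ \alpha^i\end{bmatrix}-\Lambda_i\T\begin{bmatrix}\omega_0\\ \omega^i\end{bmatrix}
=\begin{bmatrix}\alpha_0/g_i-g_i\omega_0-\langle\xi_i,\omega^i\rangle\\ H_i^{-1}(\alpha^i-\alpha_0\xi_i/g_i)-H_i\omega^i\end{bmatrix}.
\end{equation}
The two vectors being subtracted have squared lengths $\hat b_{ij}\fa\T S_i^\dagger\fa$ and $\hat b_{ij}^{-1}\fw\T S_i\fw$, and inner product $\langle\fa,\fw\rangle$. So the denominator of~\eqref{eq:ratio} is positive definite and equals $\|Rz\|^2+2\pi(z)$. Maximizing~\eqref{eq:ratio} is therefore the same as minimizing $\|Rz\|^2/\pi(z)$ over $\{\pi(z)>0\}$. Call the minimum $\lambda$.

\begin{lemma}\label{lem:sens}
For $\xi\in\Omega$, the minimizer is unique up to scale and can be normalized to have $\alpha_0=1$. This minimizer $z(\xi)$ is smooth, and its coordinates $\alpha_l,\omega_l$ with $l\ne j$ are odd functions of $\xi$. Its derivative $\dot z\in\Xcal$ in a unit direction $\dot\xi$ satisfies
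\[
|\dot z|\le(1+C\eta)\big(1+\max_i\|\omega^i\|\big).
\]
\end{lemma}

\begin{proof}
Since $\|\Lambda_i^{\pm1}-I\|\le C\eps$, we have $\big|\|Rz\|-|z|\big|\le C\eps\|z\|_*$ for every $z$. The true pair $z_0=(\fa_j,\fw_j)$ has $|z_0|=0$, $\|z_0\|_*^2=2n$ and $\pi(z_0)=n$. Hence $0\le\lambda\le C\eps^2$. The form $\Fcal(z)=\|Rz\|^2-\lambda\pi(z)$ is positive semidefinite, and every minimizer lies in its kernel. By~\eqref{eq:norms},
\begin{equation}\label{eq:coercive}
\|Rx\|\le(1+C\eta)|x|,\qquad\Fcal(x)\ge(1-C\eta)|x|^2\qquad(x\in\Xcal).
\end{equation}
So the kernel of $\Fcal$ is a line not contained in $\Xcal$. The largest eigenvalue in~\eqref{eq:ratio} is thus simple, and $\lambda$ and the normalized minimizer $z$ are smooth in $\xi$. Changing the signs of $\xi$ and of all $\alpha_l,\omega_l$ with $l\ne j$ preserves $\|Rz\|$ and $\pi(z)$. Oddness follows from uniqueness.

Write $z=z_0+x$ with $x\in\Xcal$. From $\Fcal(z,x)=0$ we get
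\[
\Fcal(x)=-\Fcal(z_0,x)\le\|Rz_0\|\|Rx\|+\lambda\|z_0\|_*\|x\|_*\le C\eps\sqrt n\,|x|.
\]
Hence $|x|\le C\eps\sqrt n$ and $\|x\|_*\le C\eta\sqrt n$. Consequently,
\begin{equation}\label{eq:apriori}
|\omega_0-1|\le C\eps,\qquad\|z\|_*\le2\sqrt n,\qquad\pi(z)\ge n/2,\qquad\|Rz\|\le C\eps\sqrt n.
\end{equation}

Differentiate the identity $\Fcal(z,\cdot)=0$, and evaluate the result at $z$ and at $\dot z$. This gives
\begin{equation}\label{eq:deriv}
\dot\lambda=\frac{2\langle Rz,\dot Rz\rangle}{\pi(z)},\qquad
\Fcal(\dot z)=-\langle\dot Rz,R\dot z\rangle-\langle Rz,\dot R\dot z\rangle+\dot\lambda\,\pi(z,\dot z).
\end{equation}
Put $\beta=1+\max_i\|\omega^i\|$. We bound the three terms on the right.

By~\eqref{eq:R}, $\dot R_iz=-(\langle\dot\xi_i,\omega^i\rangle,\ H_i^{-1}\dot\xi_i/g_i)$. So $\|\dot Rz\|\le(1+C\eps)\beta$, and the first term is at most $(1+C\eta)\beta|\dot z|$.

Since $\dot\alpha_0=0$, we have $\dot R_i\dot z=-(\langle\dot\xi_i,\dot\omega^i\rangle,\ 0)$. The first coordinate of $R_iz$ is at most $C\eps\beta$ in absolute value, by~\eqref{eq:apriori}. So the second term is at most
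\[
C\eps\beta\sum_i\|\dot\xi_i\|\|\dot\omega^i\|\le C\eps\beta\|\dot z\|_*\le C\eta\beta|\dot z|.
\]

Finally, \eqref{eq:apriori} gives $|\dot\lambda|\le C\eps\beta/\sqrt n$ and $|\pi(z,\dot z)|\le\sqrt n\|\dot z\|_*$. The third term is therefore also at most $C\eta\beta|\dot z|$. Combining~\eqref{eq:deriv} with~\eqref{eq:coercive} proves the lemma.
\end{proof}

The vectors $\omega^i$ in Lemma~\ref{lem:sens} are so far controlled only on average over the contexts. We control their maximum by applying concentration to a normalized version of them.

\begin{proof}[Proof of Proposition~\ref{prop:final}]
At the minimizer $z(\xi)$, put $\psi=(\alpha_l/\sqrt{v_{jl}})_{l\in J_j}$. Let $\varphi_0=\psi/\gamma$, let $\varphi_i=\omega^i$ for $i\in K$, and let $\Gamma$ be the largest of the norms $\|\varphi_i\|$ for $i\in K\cup\{0\}$. Each $\varphi_i$ is odd and has fewer than $s$ coordinates, and $\Gamma$ is even. By Lemma~\ref{lem:sens} and~\eqref{eq:norms},
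\begin{equation}\label{eq:lip}
\|\dot\psi\|\le(1+C\eta)(1+\Gamma),\qquad\|\dot\varphi_i\|\le\frac2\gamma(1+\Gamma).
\end{equation}
We integrate along segments in the convex set $\Omega$. It follows that $\log(1+\Gamma)$ is $2/\gamma$-Lipschitz, and that each odd map $\varphi_i/(1+\Gamma)$ is $4/\gamma$-Lipschitz.

The vector $\xi$ is the image of a standard Gaussian vector under a diagonal matrix of norm at most $(1+\eps)/\sqrt{N_2}$. Apply Lemma~\ref{lem:conc} to each $\varphi_i/(1+\Gamma)$, with $\Theta=I$ and $t=u$. Outside a subset of $\Omega$ of probability at most $(k+1)e^{-u}$, we obtain
\[
\frac{\Gamma}{1+\Gamma}\le\frac{C(\sqrt s+\sqrt{2u})}{\gamma\sqrt{N_2}}\le C\eta,
\]
and hence $\Gamma\le C_1\eta$ for an absolute constant $C_1$.

Let $\Omega'=\{\xi\in\Omega:\Gamma\le C_1\eta\}$, a symmetric set. We claim that $\psi$ is $(1+C\eta)$-Lipschitz on $\Omega'$. Take $\xi,\xi'\in\Omega'$. If $\|\xi-\xi'\|\ge2C_1\eta\gamma$, the claim holds for this pair because $\|\psi\|\le C_1\eta\gamma$ on $\Omega'$. Otherwise, on the segment between them,
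\[
1+\Gamma\le(1+C_1\eta)e^{4C_1\eta}\le1+C\eta,
\]
and we integrate the first bound in~\eqref{eq:lip}.

Let $\Gcal_j$ be the event that the $(g_i,H_i)$ obey their bounds and $\xi\in\Omega'$. Its complement has probability at most $(3k+1)e^{-u}\le4ke^{-u}$. Apply Lemma~\ref{lem:conc}(a) to $\psi$ on $\Omega'$, conditionally on the $(g_i,H_i)$, and then average.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:lift}, the lifted space has dimension $r$, and we may assume that $A$ is invertible. By Lemma~\ref{lem:supports}, the algorithm finds the sets that occur as supports.

Put $u=\log(6kr/\delta)$ and $\eps=C\sqrt{(s+u)/N_1}$. Since $r\le ks$, we have $u\le C(s+\log(k/\delta))$. So~\eqref{eq:N} makes $\eps/(\theta\gamma)$ smaller than any prescribed absolute constant. By~\eqref{eq:wishart}, there is an event $\Gcal_0$ of probability at least $1-2ke^{-u}$ on which, in every context, the second-moment matrix of the standardized latent pilot vectors has spectrum in $[e^{-\eps},e^\eps]$.

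Fix a support $K$ and $i\in K$. On $\Gcal_0$, for $\fa=\sum_l\alpha_l\fa_l\in U_K$, the number $\fa\T\tilde S_i^\dagger\fa$ is within a factor $e^{\pm\eps}$ of $\sum_l\alpha_l^2/b_{il}$. Minimize over the coefficients with $K_l\supsetneq K$. By Lemma~\ref{lem:supports}, the form $Q_i$ is within the same factor of $\sum_{l:K_l=K}\alpha_l^2/b_{il}$. This is~\eqref{eq:sandwich} with $d_{il}=1/b_{il}$. Taking reciprocals exchanges $\phi_{jl}$ and $\phi_{lj}$, so it preserves the separation. Proposition~\ref{prop:loadings} gives one estimated loading vector for each $j$ with $K_j=K$, with
\[
|\log(\hat b_{ij}/(c_jb_{ij}))|\le C\eps\qquad(i\in K_j)
\]
for some $c_j>0$. This proves the claim about the loadings.

These estimates and their labeling depend only on the pilot samples. Condition on those samples, and apply Proposition~\ref{prop:final} to each $j$, with $C\eps$ in place of $\eps$. This is permitted since $N_2\ge N_1$. The event $\Gcal=\Gcal_0\cap\Gcal_1\cap\dots\cap\Gcal_r$ has probability at least $1-6kre^{-u}=1-\delta$. On it, \eqref{eq:expansion} holds with $\zeta_j=\sqrt N\psi$. Since $N_1\le\theta N/3$,
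\[
N\sigma^2\le(1+\theta/2)(1+C\eps/\gamma)\le1+\theta.
\]
The integrands in~\eqref{eq:subg} are non-negative and $\Gcal\subseteq\Gcal_0\cap\Gcal_j$, so~\eqref{eq:subg} follows.
\end{proof}

\subsection{The lower bound}

We return to the original matrix $A\in\RR^{p\times r}$. We use the matrix form of the van Trees inequality; see~\cite{gill}. Consider a smooth family of Gaussian laws with a common support, indexed by $t$ in a cube. Give $t$ a smooth prior density that vanishes on the boundary. Let $\mathcal I$ be the sum of the averaged Fisher information matrix and the information matrix of the prior. For a smooth target $\fy(t)$ with averaged Jacobian $\Psi$, every estimator satisfies
\begin{equation}\label{eq:vt}
\EE[(\hat\fy-\fy)(\hat\fy-\fy)\T]\succeq\Psi\,\mathcal I^{-1}\Psi\T.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $J_j\ne\emptyset$. Let $h=\pi\sqrt{2/(\theta N)}$, where $\pi$ now denotes the usual constant. Draw the coordinates of $t\in[-h,h]^{J_j}$ independently with density $h^{-1}\cos^2(\pi t_l/(2h))$. This prior has information matrix $(\pi/h)^2I=\frac12\theta NI$. By the assumption on $N$, we have $\|t\|\le h\sqrt s\le c\theta\gamma$.

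For $l\in J_j$, put $\alpha_l=\sqrt{v_{jl}}\,t_l$ and $\omega_l=|K_j|\alpha_l/\phi_{lj}$. Set the other coordinates of $\alpha,\omega\in\RR^r$ to zero. With $\fe_j$ the $j$th standard basis vector, define
\[
E_t=\alpha\fe_j\T-\fe_j\omega\T,\qquad A_t=Ae^{E_t}.
\]
The model with parameter $t$ has covariances $A_tB_iA_t\T$. Normalizing the columns of $A_t$ only rescales the columns of $B$. The matrix $E_t$ preserves $\RR^{I_i}$ for $i\in K_j$. It vanishes on $\RR^{I_i}$ for $i\notin K_j$, because $\omega_l\ne0$ implies $K_l=K_j$. So (A1) and (A2) are preserved, the spaces $V_i$ do not depend on $t$, and only the contexts in $K_j$ carry information about $t$.

\emph{The information.} For $i\in K_j$, use coordinates in the basis $\sqrt{b_{il}}\,\fa_l$ of $V_i$. A sample is then $e^{E_t^i}g$ with $g$ standard Gaussian, where $E_t^i=\alpha^i\fe_j\T-\fe_j(\omega^i)\T$ in the notation~\eqref{eq:local}. By Lemma~\ref{lem:pair}, including its equality case, every $t\in\RR^{J_j}$ satisfies
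\begin{equation}\label{eq:Et}
\frac12\sum_i\|E_t^i+(E_t^i)\T\|_F^2=\|t\|^2,\qquad\sum_i\|E_t^i\|_F^2\le\frac{2\|t\|^2}{\gamma^2}.
\end{equation}
The Fisher information at $t$ in direction $\dot t$ is $\frac N2\sum_i\|Z_i+Z_i\T\|_F^2$, where
\[
Z_i=e^{-E_t^i}\,\partial_{\dot t}\,e^{E_t^i}=\int_0^1e^{-\tau E_t^i}E_{\dot t}^i\,e^{\tau E_t^i}\,d\tau.
\]
In the two exponentials, replace $E_t^i$ by its skew-symmetric part. By~\eqref{eq:Et}, $\|E_t^i\|\le1$ and the symmetric part of $E_t^i$ has norm at most $\|t\|$. So the replacement changes $Z_i$ by at most $C\|t\|\|E^i_{\dot t}\|_F$. The new integral is an average of orthogonal conjugates of $E^i_{\dot t}$, so its symmetric part has Frobenius norm at most that of the symmetric part of $E^i_{\dot t}$. Applying~\eqref{eq:Et} to $\dot t$, we bound the information by
\[
N(1+C\|t\|/\gamma)^2\|\dot t\|^2\le N(1+\theta/2)\|\dot t\|^2.
\]
Adding the information of the prior gives $\mathcal I\preceq(1+\theta)NI$.

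\emph{The target.} Put $\mu^2=\langle\alpha,\omega\rangle$. This is a non-negative combination of the $t_l^2$, and $\mu\le\|t\|/\gamma\le c$ by~\eqref{eq:Et}. From $E_t\fe_j=\alpha$ and $E_t\alpha=-\mu^2\fe_j$, we get $e^{E_t}\fe_j=(\cos\mu)\fe_j+\frac{\sin\mu}{\mu}\alpha$. So the $j$th MCPC has the stated form, with
\[
\fy(t)=\sqrt N\,\frac{\tan\mu}{\mu}\,t,\qquad\|\fy\|_\infty\le C/\sqrt\theta.
\]
For $l\ne l'$, the derivative $\partial y_l/\partial t_{l'}$ is odd in $t_l$, so it averages to zero. Also $\partial y_l/\partial t_l\ge\sqrt N$, since $(\tan\mu)/\mu$ is at least one and increases with $\mu^2$. Thus $\Psi$ is diagonal with entries at least $\sqrt N$, and~\eqref{eq:vt} gives the result.
\end{proof}

\subsection{The cosine error}

Let $\Delta_j$ be the sum over $l$ in~\eqref{eq:expansion}. The sine of the angle between $\hat\fa_j$ and $\fa_j$ is the distance from $\fa_j$ to the line through $\fa_j+\Delta_j$. Hence $\ell_j\le\|\Delta_j\|^2$ on $\Gcal$. By Lemma~\ref{lem:conc}(b), outside a subset of $\Gcal$ of probability at most $e^{-t}$,
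\begin{equation}\label{eq:tail}
\ell_j\le\|\Delta_j\|^2\le\frac{1+\theta}{N}\Big(\big(\textstyle\sum_lv_{jl}\big)^{1/2}+\|A\|\big(2t\max_lv_{jl}\big)^{1/2}\Big)^2.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:cos}]
By~\eqref{eq:subg}, $\EE[\|\Theta\zeta_j\|^2\one_\Gcal]\le(1+\theta)\|\Theta\|_F^2$ for every matrix $\Theta$. Together with $\ell_j\le\|\Delta_j\|^2$, this gives the first claim.

Now let $P=I-\fa_j\fa_j\T$, and let $\Theta$ have columns $\sqrt{v_{jl}}\,P\fa_l$, so that $\|\Theta\|_F^2=2\mathcal R_j$. Take $\theta=N^{-1/4}$ and $\delta=N^{-2}$, so that~\eqref{eq:N} holds for large $N$. By~\eqref{eq:tail}, outside an event of probability $o(1/N)$, the event $\Gcal$ holds and $\|\Delta_j\|\le N^{-1/4}$. There, the inequality $2(1-\cos x)\le\tan^2x$ for $0\le x<\pi/2$ gives
\[
2N\ell_j\le\|\Theta\zeta_j\|^2/(1-N^{-1/4})^2.
\]
Taking expectations proves the second claim.

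For the last claim, fix $\theta$ and use the prior of Theorem~\ref{thm:lower}. Its models converge to $(A,B)$ as $N\to\infty$. Their unit $j$th MCPC $\fa'$ satisfies $\sqrt NP\fa'=\Theta\fy+\Ocal(N^{-1/2})$. Given an estimator $\hat\fa$, choose its sign so that $\langle\hat\fa,\fa_j\rangle\ge0$. Let $\Theta\hat\fy$ be the point nearest to $\sqrt NP\hat\fa$ in the image under $\Theta$ of the cube $\{\|\fy\|_\infty\le C/\sqrt\theta\}$. If $\langle\hat\fa,\fa'\rangle\ge0$, then $\|\hat\fa-\fa'\|^2=2\ell_j$, and convexity of this image gives
\[
\|\Theta(\hat\fy-\fy)\|\le\sqrt{2N\ell_j}+\Ocal(N^{-1/2}).
\]
Otherwise $\ell_j=1-\Ocal(N^{-1/2})$, and the same inequality holds for large $N$ because its left side is bounded. Theorem~\ref{thm:lower} now gives $N\,\EE\,\ell_j\ge\mathcal R_j/(1+\theta)-o(1)$ under the prior. Let $\theta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:incoherent}]
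First suppose that $\fb_j$ and $\fb_l$ are unit vectors and $l\in J_j$. Use the equality case of Lemma~\ref{lem:pair} with $x=1$. The vector $\fb_j-y\fb_l$ is supported on $K_j$, and its squared length is at least $1-\varrho^2\ge\frac34$. Also $b_{ij}b_{il}\le\varrho$ for each $i$, by non-negativity. Hence $v_{jl}\le\frac43\varrho$. Restoring the scales, we obtain for all $j\ne l$
\[
v_{jl}\le\frac43\,\varrho\,\frac{\|\fb_l\|}{\|\fb_j\|}.
\]
If $K_j=K_l$, then $|K_j|\sqrt{v_{jl}v_{lj}}=(1-\gamma_{jl}^2)^{1/2}/\gamma_{jl}^2\ge\gamma_{jl}^{-2}-1$. Therefore $\gamma^{-2}\le1+\frac43k\varrho$, and~\eqref{eq:N} holds with $\theta=1$ and with $\delta/2$ in place of $\delta$.

Next we compare the scales with $\kappa(M)$. We have $\sigma_1(M)^2\ge\sum_i(\fa_l\T\Sigma_i\fa_l)^2\ge\|\fb_l\|^2$. The column space of $M$ equals that of $A$. Let $\fw_j$ be the dual vector to $\fa_j$ in this space. Then $\|\fw_j\|\ge1$ and $\|M\T\fw_j\|=\|\fb_j\|$, so $\sigma_r(M)\le\|\fb_j\|$. Hence $v_{jl}\le\frac43\kappa(M)\varrho$. Substitute this into~\eqref{eq:tail} with $t=\log(2r/\delta)$, and take a union bound over $j$.
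\end{proof}

\end{document}
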